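\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}^{\mathbb{P}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{A short proof of a corrected relaxed maximum principle for G-SDEs with controlled jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of the relaxed maximum principle of Ben Gherbal, Redjil and Kebiri for G-SDEs with controlled jumps, in a corrected form. The jumps have finite intensity, the control set is compact, the diffusion coefficient is uncontrolled, and the data are bounded with bounded continuous derivatives in the state. The original statement contains an undefined remainder, and an example shows that it is false under the natural reading of that term. We identify the remainder and prove the inequality, with the adjoint equation solved under each of the measures representing the G-expectation. The drift and the running cost need not vanish. The proof consists of one spike variation, made first between the jumps and then at the jumps.
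\end{abstract}

\section{\textbf{Introduction}}

Let $B$ be a $G$-Brownian motion and $N$ a Poisson random measure of finite intensity. The system studied here is
\begin{equation}
\left\{
\begin{aligned}
dx_t={}&b(t,x_t,u_t)dt+\sigma(t,x_t)dB_t+\gamma(t,x_t,u_t)d\langle B\rangle_t\\
&+\int_\Gamma f(t,x_{t-},\theta,u_t)\widetilde N(dt,d\theta),\\
x_0\in{}&\mathbb R^n\ \text{given}.
\end{aligned}
\right. \label{strict}
\end{equation}
The control $u$ takes its values in a compact set $A$, and is chosen to minimize the worst expected cost over a family $\mathcal P$ of probability measures,
\[
J(u)=\widehat{\mathbb E}\Big[g(x_T)+\int_0^Th(t,x_t,u_t)dt\Big],
\qquad \widehat{\mathbb E}=\sup_{\PP\in\mathcal P}\E .
\]

Peng's $G$-expectation \cite{Peng} models uncertain volatility; its representation by a family $\mathcal P$ is given in \cite{DHP}. For systems without jumps, Xu \cite{Xu} obtained a variational inequality under $\widehat{\mathbb E}$. Hu and Ji \cite{HJ} obtained, for convex control sets, a maximum principle under a reference measure in $\mathcal P$.

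Relaxed controls replace $u_t$ by a probability measure $\mu_t$ on $A$. When the jumps are controlled, Kushner \cite{Ku} also replaces $N$ by a relaxed Poisson measure, which draws an action from $\mu_t$ at each jump. Ben Gherbal and Mezerdi \cite{BM} studied the maximum principle for this model. It differs from the relaxation treated by convex perturbation in \cite{AC}, where the noise coefficients are averaged. Relaxed controls were brought into the $G$-framework by Redjil and Choutri \cite{RC}.

Ben Gherbal, Redjil and Kebiri \cite[Theorem 18]{BRK} state that an optimal relaxed control $\mu$ has a unique adjoint triple $(p,q,r)$ and that, if $b=h=0$, every strict control $v$ satisfies
\begin{equation}
0\le\widehat{\mathbb E}\Big[H(t,x_t,v_t,p_t,q_t,r_t)-\int_AH(t,x_t,a,p_t,q_t,r_t)\mu_t(da)+G^{\mu}\Big]
\quad dt\text{-a.e.},\label{printed}
\end{equation}
where $H$ is the Hamiltonian. Their argument passes through a principle for strict controls, the chattering lemma, Ekeland's principle and a stability theorem for backward equations.

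In this paper we prove that theorem (Theorem \ref{main}) without the restriction $b=h=0$, for bounded data with bounded continuous derivatives in $x$. The printed statement cannot be proved as it stands, and ours differs from it in two respects.

\begin{enumerate}
\item The term $G^\mu$ is not defined in \cite{BRK}. If it is read as the term $F$ of the strict principle in that paper, then (\ref{printed}) is false, even for $b=h=0$ (Section \ref{example}). We supply the missing term.

\item The adjoint equation of \cite{BRK} contains a process $k$ whose class is not specified. We take it to be an orthogonal martingale under each $\PP\in\mathcal P$, as is done under the reference measure in \cite{HJ}. The adjoint processes may then depend on $\PP$, and $\widehat{\mathbb E}$ in (\ref{printed}) becomes the supremum of the corresponding expectations. We do not claim that they aggregate into the solution of a single G-BSDE. Also, $r$ must depend on the action drawn at the jump, and the driver must contain $f_x$ where $f$ is printed.
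\end{enumerate}

The proof rests on the fact that a relaxed control feeds two separate inputs into the system: a measure in the drift, and a finite list of actions at the jumps. We replace $\mu$ by $v$ on a set of times of measure $\varepsilon$ and change these inputs one after the other. The first change moves the state by $O(\varepsilon)$, and one integration by parts gives its cost. The second affects, up to a negligible error, at most one jump. None of the four tools listed above is needed, nor is a variational equation, a stochastic flow or compactness of $\mathcal P$.

Several ingredients are borrowed. The idea of a spike that spares the jump times is due to Song, Tang and Wu \cite{STW}, who use it for progressive controls to avoid an incorrect moment estimate in \cite{TL}. The integration by parts is the one familiar from sufficient maximum principles \cite{FOS}. We claim no priority for the observation that controlled jumps call for a nonlocal term. Conditions involving the remaining cost are classical for pure jump processes \cite{DE}, and the recent preprint \cite{RF} expands the cost of a spike, for classical jump diffusions, through the flow and the conditional expected cost.

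Section 2 describes the model. Section 3 contains two estimates on perturbed trajectories. Section 4 contains the maximum principle, two cases in which no jump remainder is needed, and the counterexample.

\section{Setting of the problem}

\subsection{The strict problem}

Let $(\Omega,\mathcal F,\mathbb F)$ be a filtered space and $\mathcal P$ a nonempty family of probability measures on it. Let $A$ and $\Gamma$ be compact subsets of Euclidean spaces, and $\nu$ a measure on $\Gamma$ with $\lambda=\nu(\Gamma)<\infty$. We use only the following properties of the noise, under each $\PP\in\mathcal P$ and for the usual augmentation of $\mathbb F$:
\begin{itemize}
\item $B$ is a continuous martingale in $\mathbb R^d$ with $d\langle B\rangle_t=c_tdt$, where $c$ is predictable and bounded by a constant independent of $\PP$;
\item $N$ is an $\mathbb F$-Poisson random measure with compensator $\nu(d\theta)dt$.
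\end{itemize}
They hold for a $G$-Brownian motion and an independent Poisson measure. The atoms of $N$ are written $(\tau_j,\theta_j)$, with $\tau_1<\tau_2<\cdots$, and sums over $j$ are restricted to $\tau_j\le T$. The set $\mathcal U$ of strict controls consists of the predictable $A$-valued processes.

The coefficients $b$, $f$ and the entries $\gamma^{il}$ of $\gamma$ take values in $\mathbb R^n$, $\sigma$ takes values in $\mathbb R^{n\times d}$, and $g,h$ are real. Throughout the paper we assume:

\medskip
(A) \emph{The functions $b,\sigma,\gamma,f,g,h$ are differentiable in $x$. They and their $x$-derivatives are bounded and jointly continuous.}
\medskip

These conditions are also used in \cite{BRK}, where the derivatives appear in the proofs and $\lambda<\infty$ is implicit in the definition of the relaxed Poisson measure. We put
\[
\bar b=b+\sum_{i,l}\gamma^{il}c_t^{il},\qquad
\beta(t,x,a)=\bar b(t,x,a)-\int_\Gamma f(t,x,\theta,a)\nu(d\theta).
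\]
Thus $\beta$ is the drift between jumps. It is bounded and Lipschitz in $x$.

\subsection{The relaxed problem}

\begin{definition}
A relaxed control consists of a predictable process $\mu$ of probability measures on $A$ and a sequence $\ba=(a_j)$ of $A$-valued, $\mathcal F_{\tau_j}$-measurable actions, such that
\[
N^\mu=\sum_j\delta_{(\tau_j,\theta_j,a_j)}
\]
has compensator $\nu(d\theta)\mu_t(da)dt$ under each $\PP\in\mathcal P$. We denote the control by $\mu$, the compensated measure by $\widetilde N^\mu$, and the set of relaxed controls by $\mathcal R$.
\end{definition}

A strict control $u$ corresponds to $\mu_t=\delta_{u_t}$ and $a_j=u_{\tau_j}$. Allowing progressive $\mu$ gives nothing more, since the limit of its left averages in time provides a predictable version equal to $\mu_t$ for almost every $t$.

Write $\varphi(t,x,\mu_t)=\int_A\varphi(t,x,a)\mu_t(da)$. The relaxed state starts at $x_0$ and solves
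\begin{equation}
dx_t=\bar b(t,x_t,\mu_t)dt+\sigma(t,x_t)dB_t+\int_{\Gamma\times A}f(t,x_{t-},\theta,a)\widetilde N^\mu(dt,d\theta,da).\label{state}
\end{equation}
Its cost is
\[
J(\mu)=\sup_{\PP\in\mathcal P}J^\PP(\mu),\qquad
J^\PP(\mu)=\E\Big[g(x_T)+\int_0^Th(t,x_t,\mu_t)dt\Big].
\]

\subsection{The state equation with separate inputs}

Let $m$ be any predictable process of probability measures on $A$, and $\alpha=(\alpha_j)$ any sequence of $\mathcal F_{\tau_j}$-measurable actions. No relation between them is required. Under each $\PP$, define $X=X^{m,\alpha}$ and its random cost by
\begin{align}
X_t&=x_0+\int_0^t\beta(s,X_s,m_s)ds+\int_0^t\sigma(s,X_s)dB_s+\sum_{\tau_j\le t}f(\tau_j,X_{\tau_j-},\theta_j,\alpha_j),\label{split}\\
C(m,\alpha)&=g(X_T)+\int_0^Th(t,X_t,m_t)dt.\nonumber
\end{align}
Between consecutive jump times, (\ref{split}) is a Lipschitz equation driven by a continuous semimartingale, so it has a unique solution \cite[Section V.3]{Pr}. Since the data are bounded, $|C|$ and each moment of $\sup_t|X_t|$ are bounded uniformly in $m,\alpha,\PP$. For a relaxed control, $x=X^{\mu,\ba}$ and $J^\PP(\mu)=\E C(\mu,\ba)$.

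By uniqueness, $X^{m,\alpha}$ and $X^{m,\alpha'}$ agree before the stopping time $\inf\{\tau_j:\alpha_j\ne\alpha_j'\}$. Hence
\begin{equation}
C(m,\alpha)=C(m,\alpha')\quad\text{a.s. on }\{\alpha_j=\alpha_j'\text{ whenever }\tau_j\le T\}.\label{local}
\end{equation}

\section{Perturbation of trajectories and stability estimates}

Fix $\mu\in\mathcal R$, with actions $\ba$ and state $x$, and fix $v\in\mathcal U$. For a Borel set $I\subset[0,T]$ of Lebesgue measure $\varepsilon$, let
\[
\mu^I_t=\begin{cases}\delta_{v_t},&t\in I,\\ \mu_t,&t\notin I,\end{cases}
\qquad
a^I_j=\begin{cases}v_{\tau_j},&\tau_j\in I,\\ a_j,&\tau_j\notin I.\end{cases}
\]
This is a relaxed control, because its counting measure is $1_IN^v+1_{I^c}N^\mu$. Below, $\|\cdot\|_s$ is the norm of $L^s(\PP)$. \emph{All constants $K$ and all terms $o(\varepsilon)$ are uniform in $\PP$ and $I$.}

The first lemma bounds the effect of changing the drift alone.

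\begin{lemma}\label{stab}
For every sequence of actions $\alpha$,
\[
\sup_{t\le T}\big\|X_t^{\mu^I,\alpha}-X_t^{\mu,\alpha}\big\|_4\le K\varepsilon,
\qquad
\big\|C(\mu^I,\alpha)-C(\mu,\alpha)\big\|_2\le K\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be the difference of the two trajectories. Its drift is bounded by $K(|\xi_t|+1_I(t))$, its diffusion coefficient by $K|\xi_t|$, and its jump at $\tau_j$ by $K|\xi_{\tau_j-}|$. The jumps arrive at rate $\lambda$, so It\^o's formula gives
\[
\E|\xi_t|^4\le K\int_0^t\E|\xi_s|^4ds+K\int_I\E|\xi_s|^3ds.
\]
By Gronwall's lemma, the finite number $S=\sup_t\|\xi_t\|_4$ satisfies $S^4\le K\varepsilon S^3$. This is the first bound. The second follows because the costs differ by at most $K(|\xi_T|+\int_0^T|\xi_t|dt+\varepsilon)$.
\end{proof}

The second lemma gives the effect of changing the actions. Let $\ba^{(j)}$ be $\ba$ with the single entry $a_j$ replaced by $v_{\tau_j}$, and put
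\[
D_j=C(\mu,\ba^{(j)})-C(\mu,\ba).
\]
These variables are uniformly bounded and do not depend on $I$.

\begin{lemma}\label{jump}
We have
\[
\E\big[C(\mu^I,\ba^I)-C(\mu^I,\ba)\big]=\E\sum_{\tau_j\in I}D_j+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
The number $N_I$ of jump times in $I$ is Poisson with mean $\lambda\varepsilon$. Set
\[
Z=C(\mu^I,\ba^I)-C(\mu^I,\ba),\qquad Z'=C(\mu,\ba^I)-C(\mu,\ba).
\]
Both vanish on $\{N_I=0\}$ by (\ref{local}). Lemma \ref{stab}, applied to $\ba^I$ and to $\ba$, gives $\|Z-Z'\|_2\le K\varepsilon$. Therefore
\[
\E|Z-Z'|\le K\varepsilon\,\PP(N_I\ge1)^{1/2}\le K\varepsilon^{3/2}.
\]
By (\ref{local}) again, $Z'=\sum_{\tau_j\in I}D_j$ on $\{N_I\le1\}$. On $\{N_I\ge2\}$ the two sides differ by at most $KN_I(N_I-1)$, whose expectation is $K\lambda^2\varepsilon^2$.
\end{proof}

\section{Maximum principle for the relaxed problem}

\subsection{The adjoint equation}

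Define the Hamiltonian
\begin{align*}
H(t,x,a,p,q,r)={}&h(t,x,a)+p\cdot\bar b(t,x,a)+\tr\big(qc_t\sigma(t,x)^\top\big)\\
&+\int_\Gamma r(\theta)\cdot f(t,x,\theta,a)\nu(d\theta).
\end{align*}
For processes $p_t$, $q_t$ and $r_t(\theta,a)$, put
\[
\bar H_t(y)=\int_AH\big(t,y,a,p_t,q_t,r_t(\cdot,a)\big)\mu_t(da).
\]
The adjoint equation of $\mu$ under $\PP$ is
\begin{equation}
\left\{
\begin{aligned}
dp_t&=-\nabla\bar H_t(x_t)dt+q_tdB_t+\int_{\Gamma\times A}r_t(\theta,a)\widetilde N^\mu(dt,d\theta,da)+dk_t,\\
p_T&=g_x(x_T),\qquad k_0=0.
\end{aligned}
\right.\label{adj}
\end{equation}
Here $p$ is c\`adl\`ag and adapted, and $z=(q,r)$ is predictable. The process $k$ is a square integrable martingale, strongly orthogonal to all square integrable integrals against $B$ and $\widetilde N^\mu$. We write
\[
|z|_t^2=\tr(q_tc_tq_t^\top)+\int_{\Gamma\times A}|r_t(\theta,a)|^2\nu(d\theta)\mu_t(da),
\]
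and identify $z$ with $z'$ when $\E\int_0^T|z-z'|_t^2dt=0$.

\begin{lemma}\label{bsde}
Under each $\PP\in\mathcal P$, equation (\ref{adj}) has exactly one solution for which $\E[\sup_t|p_t|^2+\int_0^T|z|_t^2dt]$ is finite. This quantity is at most $K$.
\end{lemma}

\begin{proof}
We use the standard contraction argument \cite{EPQ}. By the isometry, the martingales $\int q\,dB+\int r\,d\widetilde N^\mu$ with $\E\int_0^T|z|_t^2dt<\infty$ form a closed subspace that is stable under stopping. Orthogonal projection therefore writes each square integrable martingale, uniquely, as its initial value plus such an integral plus a martingale $k$ as above \cite[Section IV.3]{Pr}.

The driver $F_t(p,z)=\nabla\bar H_t(x_t)$ is bounded at $(0,0)$ and Lipschitz for $|p|+|z|_t$, uniformly in $\PP$. Given a square integrable pair $(p',z')$, let $z$ be the integrand in the decomposition of
\[
M_t=\E\Big[g_x(x_T)+\int_0^TF_s(p'_s,z'_s)ds\,\Big|\,\mathcal F_t\Big],
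\]
and let $p_t=M_t-\int_0^tF_s(p'_s,z'_s)ds$. The solutions of (\ref{adj}) are the fixed points of $(p',z')\mapsto(p,z)$. Mark with a hat the differences arising from two inputs. For $\kappa>1$, It\^o's formula for $e^{\kappa t}|\hat p_t|^2$ and the inequality $2|\hat p||\hat F|\le(\kappa-1)|\hat p|^2+|\hat F|^2/(\kappa-1)$ give
\[
\E\int_0^Te^{\kappa t}\big(|\hat p_t|^2+|\hat z|_t^2\big)dt
\le\frac{K}{\kappa-1}\,\E\int_0^Te^{\kappa t}\big(|\hat p'_t|^2+|\hat z'|_t^2\big)dt.
\]
For a large $\kappa$ independent of $\PP$, the map is a contraction with ratio $1/2$. The image of $(0,0)$ has norm at most $K$, so the fixed point has norm at most $2K$. Doob's inequality then bounds $\E\sup_t|p_t|^2$.
\end{proof}

\subsection{The maximum principle for relaxed controls}

We leave the dependence of the adjoint processes on $\PP$ implicit. The increment of the Hamiltonian is
\[
\delta H_t=\int_A\Big[H\big(t,x_t,v_t,p_t,q_t,r_t(\cdot,a)\big)-H\big(t,x_t,a,p_t,q_t,r_t(\cdot,a)\big)\Big]\mu_t(da).
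\]
To define the remainder, put
\begin{align*}
w_t(\theta,a)&=f(t,x_{t-},\theta,v_t)-f(t,x_{t-},\theta,a),\\
e_j&=D_j-p_{\tau_j}\cdot w_{\tau_j}(\theta_j,a_j).
\end{align*}
Using $v$ at the $j$th jump displaces the state by $w_{\tau_j}(\theta_j,a_j)$. Thus $e_j$ is the true cost of this displacement minus its linear prediction.

The sum $\sum_j|e_j|$ is integrable by Lemma \ref{bsde}. Hence $S\mapsto\E\sum_j1_S(\tau_j)e_j$ is a finite signed measure on the predictable sets. It vanishes on $dt\otimes\PP$-null sets, since $\E\sum_j1_S(\tau_j)=\lambda\,(dt\otimes\PP)(S)$. Let $R$ be its density with respect to $dt\otimes\PP$. In particular,
\begin{equation}
\E\sum_{\tau_j\in I}e_j=\E\int_IR_t\,dt.\label{R}
\end{equation}

\begin{theorem}[Relaxed maximum principle]\label{main}
In the setting of Section 2, under (A), let $\mu$ minimize $J$ over $\mathcal R$. Under each $\PP\in\mathcal P$, the adjoint equation (\ref{adj}) has a unique square integrable solution $(p,q,r,k)$. For every $v\in\mathcal U$,
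\begin{equation}
\esssup_{\PP\in\mathcal P}\ \E\big[\delta H_t+R_t\big]\ge0\qquad dt\text{-a.e.}\label{MP}
\end{equation}
\end{theorem}

The essential supremum is that of a family of functions of $t$, for Lebesgue measure. It is the supremum of a countable subfamily, so (\ref{MP}) implies the same inequality with $\sup_{\PP\in\mathcal P}$, whatever versions are chosen. The Hamiltonian of \cite{BRK} omits $\gamma$, and the term in $\sigma$ cancels in $\delta H$. So (\ref{MP}) is inequality (\ref{printed}) with
\[
G^\mu=p_t\cdot\sum_{i,l}\big(\gamma^{il}(t,x_t,v_t)-\gamma^{il}(t,x_t,\mu_t)\big)c_t^{il}+R_t .
\]

The proof needs one more lemma. The theorem uses it only with $\psi=0$.

\begin{lemma}\label{dual}
Let $\phi_t$ and $\psi_t(\theta,a)$ be bounded and predictable. Let $y$ start at $x_0$ and satisfy (\ref{state}) with $\phi_tdt+\int_{\Gamma\times A}\psi_t\,\widetilde N^\mu(dt,d\theta,da)$ added to the right side. If $\sup_t\|y_t-x_t\|_4\le K\varepsilon$, then
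\begin{multline*}
\E\Big[g(y_T)+\int_0^Th(t,y_t,\mu_t)dt\Big]-J^\PP(\mu)\\
=\E\int_0^T\Big(p_t\cdot\phi_t+\int_{\Gamma\times A}r_t\cdot\psi_t\,d\nu\,d\mu_t\Big)dt+o(\varepsilon).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\xi=y-x$, and let $L$ be the expectation on the right. Apply the product rule to $p\cdot\xi$. Both factors have square integrable suprema and martingale parts, so the local martingale terms have mean zero. The bracket with $k$ has mean zero by orthogonality. We obtain
\begin{multline*}
\E\big[g_x(x_T)\cdot\xi_T\big]=L+\E\int_0^T\big[\bar H_t(y_t)-\bar H_t(x_t)-\nabla\bar H_t(x_t)\cdot\xi_t\big]dt\\
-\E\int_0^T\big[h(t,y_t,\mu_t)-h(t,x_t,\mu_t)\big]dt.
\end{multline*}
The error in the lemma is therefore exactly
\begin{multline}
\E\big[g(y_T)-g(x_T)-g_x(x_T)\cdot\xi_T\big]\\
+\E\int_0^T\big[\bar H_t(y_t)-\bar H_t(x_t)-\nabla\bar H_t(x_t)\cdot\xi_t\big]dt.\label{error}
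\end{multline}

For each function $\varphi$ in (A) and each $\eta>0$, there is $K_\eta$ such that, uniformly in the other arguments,
\[
|\varphi(x+\xi)-\varphi(x)-\varphi_x(x)\xi|\le\eta(1+|x|)|\xi|+K_\eta|\xi|^2 .
\]
Indeed, the left side is at most $\ell|\xi|$ with $\ell=2\sup|\varphi_x|$, which settles the case $\eta|x|\ge\ell$. For the remaining $x$, uniform continuity of $\varphi_x$ on compact sets gives $\rho>0$ such that the left side is at most $\eta|\xi|$ when $|\xi|\le\rho$. Take $K_\eta=\ell/\rho$.

The Taylor remainder of $\bar H_t$ satisfies the same bound multiplied by $K(1+|p_t|+|z|_t)$. By Lemma \ref{bsde} and H\"older's inequality with exponents $2,4,4$, the absolute value of (\ref{error}) is at most $K(\eta\varepsilon+K_\eta\varepsilon^2)$. Since $\eta$ is arbitrary, this is $o(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first assertion is Lemma \ref{bsde}. For the second, write $\delta\varphi(t,y)=\varphi(t,y,v_t)-\varphi(t,y,\mu_t)$.

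\emph{Change of the drift.} The process $y=X^{\mu^I,\ba}$ satisfies (\ref{state}) with the extra drift $\phi_t=1_I(t)\delta\beta(t,y_{t-})$. Lemmas \ref{stab} and \ref{dual} give
\begin{equation}
\E C(\mu^I,\ba)-J^\PP(\mu)=\E\int_I\big[\delta h(t,x_t)+p_t\cdot\delta\beta(t,x_t)\big]dt+o(\varepsilon).\label{step1}
\end{equation}
In the integral we have replaced $y_t$ by $x_t$, which costs at most $K\varepsilon^2$.

\emph{Change of the actions.} We have $p_{\tau_j}=p_{\tau_j-}+r_{\tau_j}(\theta_j,a_j)+\Delta k_{\tau_j}$. The sum $\sum_{\tau_j\in I}\Delta k_{\tau_j}\cdot w_{\tau_j}(\theta_j,a_j)$ is the bracket of $k$ with $\int1_Iw\,d\widetilde N^\mu$, so it has mean zero. Lemma \ref{jump}, identity (\ref{R}) and the compensation formula now give
\begin{equation}
J^\PP(\mu^I)-\E C(\mu^I,\ba)=\E\int_I\Big[R_t+\int_{\Gamma\times A}(p_t+r_t)\cdot w_t\,d\nu\,d\mu_t\Big]dt+o(\varepsilon).\label{step2}
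\end{equation}

\emph{Conclusion.} For almost every $t$, $\delta\beta(t,x_t)=\delta\bar b(t,x_t)-\int w_t\,d\nu\,d\mu_t$. Adding (\ref{step1}) and (\ref{step2}), we get
\begin{equation}
J^\PP(\mu^I)=J^\PP(\mu)+\int_I\E\big[\delta H_t+R_t\big]dt+o(\varepsilon).\label{expansion}
\end{equation}
If (\ref{MP}) fails, there is $\eta>0$ such that its left side is at most $-\eta$ on a Borel set of positive measure. Choose $I$ inside this set, with small measure $\varepsilon>0$. Then (\ref{expansion}) gives $J^\PP(\mu^I)\le J(\mu)-\eta\varepsilon/2$ for all $\PP\in\mathcal P$. Hence $J(\mu^I)<J(\mu)$, a contradiction.
\end{proof}

\begin{remark}
Optimality was used only against the controls $\mu^I$, which are strict when $\mu$ is strict. So the theorem also holds for a strict control that minimizes $J$ over $\mathcal U$.
\end{remark}

\subsection{The maximum principle without jump remainder}

\begin{proposition}\label{norem}
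Under the hypotheses of Theorem \ref{main}, suppose that either
\begin{enumerate}
\item $f$ does not depend on the control, or
\item $A$ is convex, $b,\gamma,f$ are affine in $a$, and $h$ is convex in $a$.
\end{enumerate}
Then, for every $v\in\mathcal U$, we have $\esssup_{\PP\in\mathcal P}\E[\delta H_t]\ge0$ for almost every $t$.
\end{proposition}

\begin{proof}
In the first case $D_j=0$ and $w=0$, so $R=0$.

In the second case, suppose that the essential supremum is at most $-\eta<0$ on a Borel set $I$ of positive measure. This time $I$ stays fixed and $\varepsilon\in(0,1)$ is a free parameter. Apply the predictable map $a\mapsto a+\varepsilon1_I(t)(v_t-a)$ to $\mu_t$ and, at $t=\tau_j$, to $a_j$. This gives a relaxed control $\mu^\varepsilon$. Its state $y$ satisfies the equation of Lemma \ref{dual} with
\[
\phi_t=\varepsilon1_I(t)\,\delta\bar b(t,y_{t-}),\qquad
\psi_t=\varepsilon1_I(t)\big[f(t,y_{t-},\theta,v_t)-f(t,y_{t-},\theta,a)\big].
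\]
All coefficients of $\xi=y-x$ are bounded by $K(|\xi_{t-}|+\varepsilon)$. It\^o's formula gives $\E|\xi_t|^4\le K\int_0^t(\E|\xi_s|^4+\varepsilon^4)ds$, so $\sup_t\|\xi_t\|_4\le K\varepsilon$. By convexity,
\[
h(t,y_t,\mu_t^\varepsilon)\le h(t,y_t,\mu_t)+\varepsilon1_I(t)\delta h(t,y_t).
\]
Apply Lemma \ref{dual}, and replace $y$ by $x$ in the terms of order $\varepsilon$, at a cost of at most $K\varepsilon^2$. Uniformly in $\PP$,
\[
J^\PP(\mu^\varepsilon)\le J^\PP(\mu)+\varepsilon\int_I\E[\delta H_t]dt+o(\varepsilon)\le J(\mu)-\varepsilon\eta|I|+o(\varepsilon).
\]
This contradicts the optimality of $\mu$.
\end{proof}

The derivation of the strict principle in \cite{BRK} assumes that $k=0$ quasi-surely. If (\ref{adj}) has such a square integrable solution, common to all $\PP$, then it is ours by uniqueness, and Proposition \ref{norem} gives $\widehat{\mathbb E}[\delta H_t]\ge0$ in the literal sense.

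\subsection{Necessity of the remainder}\label{example}

Take $n=1$, $x_0=0$, $A=\{0,1\}$ and $\Gamma=\{-1,1\}$, with $\nu$ the counting measure. Let
\[
b=\sigma=\gamma=h=0,\qquad f(t,x,\theta,a)=a\theta,\qquad
g(x)=\frac1{2\pi}\sin(2\pi x)\sin\frac{\pi x}2 .
\]
Assumption (A) holds. Every relaxed state $x_t=\sum_{\tau_j\le t}a_j\theta_j$ is an integer. On the integers $g=0$ and $g_x(x)=\sin(\pi x/2)$. In particular, every control is optimal.

Consider $\mu_t=\delta_1$. Under each $\PP$, the state is a symmetric random walk with $\E[e^{i\pi(x_t-x_s)/2}\,|\,\mathcal F_s]=e^{-2(t-s)}$ for $s\le t$. The driver in (\ref{adj}) vanishes, so $q=0$, $k=0$ and
\begin{align*}
p_t&=e^{-2(T-t)}\sin\frac{\pi x_t}2,\\
r_t(\theta,1)&=e^{-2(T-t)}\Big(\sin\frac{\pi(x_{t-}+\theta)}2-\sin\frac{\pi x_{t-}}2\Big).
\end{align*}
For $v=0$ we find
\[
\delta H_t=r_t(-1,1)-r_t(1,1)=-2e^{-2(T-t)}\cos\frac{\pi x_{t-}}2,
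\qquad
\widehat{\mathbb E}[\delta H_t]=-2e^{-2T}<0.
\]

The term $F$ of \cite[Theorem 14]{BRK} vanishes here, because $\gamma=\sigma=0$ and the martingale $p$ is a pure jump integral. Thus (\ref{printed}) fails with $G^\mu=F$. On the other hand $D_j=0$, so $R_t=-\delta H_t$, and (\ref{MP}) holds with equality.

Keeping $f$ in place of $f_x$ in the driver, as printed in \cite{BRK}, does not help. The solution is then $p_t=e^{-2(T-t)}\sin(\pi x_t/2+2(T-t))$. It gives $\widehat{\mathbb E}[\delta H_t]=-2e^{-2T}\cos(2(T-t))$, which is negative for $t$ near $T$.

Finally, let the actions be independent fair coins revealed at the jumps, so that $\mu_t=(\delta_0+\delta_1)/2$. The solution of (\ref{adj}) is $p_t=e^{-(T-t)}\sin(\pi x_t/2)$, with $k=0$. It jumps at $\tau_j$ exactly when $a_j=1$. This shows why $r$ has to depend on the action.

\begin{thebibliography}{99}

\bibitem{AC} N. U. Ahmed and C. D. Charalambous, Stochastic minimum principle for partially observed systems subject to continuous and jump diffusion processes and driven by relaxed controls, arXiv:1302.3455 (2013).

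\bibitem{BM} H. Ben Gherbal and B. Mezerdi, The relaxed stochastic maximum principle in optimal control of diffusions with controlled jumps, \emph{Afrika Statistika} 12 (2017).

\bibitem{BRK} H. Ben Gherbal, A. Redjil and O. Kebiri, The relaxed maximum principle for G-stochastic control systems with controlled jumps, arXiv:2111.01895 (2021).

\bibitem{DE} M. H. A. Davis and R. J. Elliott, Optimal control of a jump process, \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 40 (1977), 183--202.

\bibitem{DHP} L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, \emph{Potential Anal.} 34 (2011), 139--161.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FOS} N. C. Framstad, B. {\O}ksendal and A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, \emph{J. Optim. Theory Appl.} 121 (2004), 77--98.

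\bibitem{HJ} M. Hu and S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, \emph{SIAM J. Control Optim.} 54 (2016); arXiv:1508.07693.

\bibitem{Ku} H. J. Kushner, Jump-diffusions with controlled jumps: existence and numerical methods, \emph{J. Math. Anal. Appl.} 249 (2000), 179--198.

\bibitem{Peng} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{RC} A. Redjil and S. E. Choutri, On relaxed stochastic optimal control for stochastic differential equations driven by G-Brownian motion, \emph{ALEA} 15 (2018); arXiv:1702.08735.

\bibitem{STW} Y. Song, S. Tang and Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, \emph{SIAM J. Control Optim.} 58 (2020); arXiv:1904.00636.

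\bibitem{TL} S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994), 1447--1475.

\bibitem{Xu} Y. Xu, Stochastic maximum principle for optimal control with multiple priors, \emph{Systems Control Lett.} 64 (2014), 114--118.

\bibitem{RF} \emph{New general maximum principles for optimal control of stochastic differential equations with random jumps --- a random field approach}, preprint, arXiv:2612.33013 (2026).

\end{thebibliography}

\end{document}
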